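# Three Heads or Five: A Sharp Threshold for Multi-Head Attention in In-Context Linear Regression with Nearest-Neighbor Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one softmax attention layer on in-context linear regression in dimension $d$, where the $D$ examples are the nearest neighbors of the query in a Gaussian pool of unknown size. Random prompts are the case in which the pool has size $D$. For random prompts, Cui et al. (2024) showed that a second head improves the constant in an $O(1/D)$ loss. We show that when one layer must serve every pool size, the number of heads determines the rate. Among layers with bounded weights, the rate $1/D$ is attainable if and only if there are at least three heads for even $d$, or at least five heads for odd $d\ge3$. With fewer heads, the optimal loss is $D^{-(\sqrt5-1)/2+o(1)}$. With $h$ heads at or above the threshold, it is of order $(d+d^2/h)/D$. The construction uses small rotations of the query. If the score matrices are symmetric, or the retrieval metric is unknown, no number of heads improves on the exponent of a single head.

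## 1 Introduction

In-context learning (ICL) allows a transformer to solve a new task from labeled examples placed in its prompt. Linear regression is the standard setting for analyzing this ability (Garg et al., 2022; Zhang et al., 2024).

Cui et al. (2024) used this setting to compare single-head and multi-head softmax attention. With $D$ random examples, both have loss $O(1/D)$, and two heads give a smaller constant. Chen et al. (2024) analyzed training for multi-task regression and separated one head from several by a factor equal to the number of heads. He et al. (2025) found that trained heads have score matrices proportional to the identity, and that two or more heads approximate the same debiased gradient step.

In applications, the examples are often retrieved because they are close to the query (Liu et al., 2021). Cui et al. model such local examples as draws from $N(x_q,\sigma^2I_d)$. They prove that a single head fitted to random prompts is consistent on local prompts for at most one $\sigma$, and they report that sixteen heads do even worse under this shift. Their theory of local examples covers only one head. In the same offset model, Guo et al. (2025) find a loss plateau for linear attention.

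These results leave open whether one layer can handle both random and local examples, and whether more heads help. We answer both questions for exact nearest neighbors. The prompt contains the $D$ points closest to the query in a pool of $N\ge D$ points, and the layer does not know $N$. Let

$$
\gamma=\frac{\sqrt5-1}{2}\approx0.618,\qquad 
h_0(d)=\begin{cases}3,& d\text{ even},\\ 5,& d\ge3\text{ odd},\\ \infty,& d=1.\end{cases}
$$

We make three contributions.

First, we show that a single head can be consistent for all pool sizes at once, with loss at most $D^{-\gamma+o(1)}$. This head lies outside the parameter range analyzed by Cui et al. (Section 4.2)

Second, we construct a layer with $h_0(d)$ heads whose loss is $O(1/D)$ for all pool sizes. We prove that fewer heads cannot improve the exponent $\gamma$. For every $h\ge h_0(d)$, we determine the optimal constant up to a universal factor. (Sections 4.3 and 4.4)

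Finally, we identify what the improvement depends on. It disappears, for every number of heads, if the score matrices are symmetric or the retrieval metric is unknown. In the Gaussian offset model, even consistency across scales is impossible. (Section 5)

The lower bounds allow any embedding dimension, keys that read the labels, and values that read the inputs. The weights may depend on $D$, but they must stay bounded.

## 2 Other Related Works

Li et al. (2024) model retrieval through correlated designs. Zhu et al. (2026) treat it as a domain adaptation problem under a nearest-neighbor model of retrieval and prediction. Our question is how many softmax heads retrieval requires.

Bohbot et al. (2025) bound the rate at which attention approaches its infinite-context limit. Yang (2026) obtains sharp exponents for a head on Gaussian tokens. That work shows that the squared error decays more slowly than $1/D$ once the score norm exceeds $1/\sqrt2$, because a large query occasionally meets an outlying key. We therefore do not claim the slow rate of one head on random prompts as new. Proposition 4.2 uses the same rare event, together with the free energy of the random energy model (Derrida, 1981), and shows that other heads cannot cancel it.

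The main new ingredients here are the rotation construction, the balance condition of Proposition 4.1, and the bounds on the head count and the constant that follow from this condition.

## 3 Notations

We use the architecture of Cui et al. (2024), whose input is

$$
E=\begin{pmatrix}x_1&\cdots&x_D&x_q\\ y_1&\cdots&y_D&0\end{pmatrix}.
$$

Write $(x_0,y_0)=(x_q,0)$ for the query token, which also attends to itself. A layer with $h$ heads predicts

$$
\widehat y_q=u_{\rm res}^\top x_q+\sum_{j=1}^h
\frac{\sum_{i=0}^D(u_j^\top x_i+v_jy_i)\exp(x_i^\top A_jx_q+y_ib_j^\top x_q)}
{\sum_{i=0}^D\exp(x_i^\top A_jx_q+y_ib_j^\top x_q)}. \tag{1}
$$

Every softmax layer with a residual connection and linear read-in and read-out maps has this form, whatever its embedding dimension. We write $\Omega$ for the parameters and call $A_j$ the *score matrix* of head $j$.

The *reduced form* of $\Omega$ is obtained in two steps. Merge heads with the same $(A_j,b_j)$ by adding their $(u_j,v_j)$, and then delete heads with $(u_j,v_j)=0$. This does not change (1).

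For a task $\theta$, we abbreviate

$$
x=x_q,\qquad r=\|x\|,\qquad t_j=A_jx+(b_j^\top x)\theta,\qquad w_j=u_j+v_j\theta .
$$

An example with $y_i=\theta^\top x_i$ then has score $t_j^\top x_i$ and value $w_j^\top x_i$ in head $j$.

For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor. We write $Z$ for a standard Gaussian vector and $C$ for universal constants. Asymptotic notation refers to $D\to\infty$, with $d$, $h$ and the weight bound fixed.

## 4 Superiority of Multi-Head Attention with Retrieved Examples

### 4.1 Assumptions

**Assumption 4.1 (Retrieved Examples).** The task $\theta\sim N(0,I_d/d)$, the query $x_q\sim N(0,I_d)$, and a pool of $N\ge D$ points from $N(0,I_d)$ are all independent. The inputs $x_1,\dots,x_D$ are the $D$ pool points nearest to $x_q$ in Euclidean distance, and $y_i=\theta^\top x_i$.

**Assumption 4.2 (Bounded Weights).** All entries of $\Omega$ lie in $[-M,M]$, where $M\ge1600d^2$ is an arbitrary constant.

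Taking $N=D$ gives the main data model of Cui et al. Define

$$
L_{D,N}(\Omega)=\mathbb E(\widehat y_q-\theta^\top x_q)^2,\qquad
L^*(D,h)=\inf_\Omega\ \sup_{N\ge D}L_{D,N}(\Omega), \tag{2}
$$

where the infimum is over $h$-head layers satisfying Assumption 4.2.

Let $R$ be the distance from $x$ to the $(D+1)$-th nearest pool point, with $R=\infty$ if $N=D$. Let $\mathcal B$ be the ball of radius $R$ around the origin. Given $(x,\theta,R)$, the offsets $s_i=x_i-x$, listed in random order, are i.i.d. Their law $P$ has density proportional to $e^{-\|x+s\|^2/2}$ on $\mathcal B$.

Define the even function $K(a)=\log\mathbb E[e^{a^\top Z}\mid Z\in\mathcal B]$. Expanding the square in the density gives

$$
\mathbb E_Pe^{t^\top s}=e^{K(t-x)-K(x)},\qquad
\frac{\mathbb E_P[s\,e^{t^\top s}]}{\mathbb E_Pe^{t^\top s}}=\nabla K(t-x). \tag{3}
$$

The population output of head $j$ is therefore $w_j^\top\big(x+\nabla K(t_j-x)\big)$. These statements hold for retrieval in any norm. For the Euclidean norm, $K$ is radial, so

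$$
\nabla K(a)=g_R(\|a\|)\,a \tag{4}
$$

for a scalar function $g_R$. The pool size affects the population output only through $g_R$.

### 4.2 A Consistent Single Head

The single-head solution of Cui et al. has $A=I_d/v$ with $v^2>2$. By (4), its population error is $(v-1)(1-g)\theta^\top x$, where $g=g_R(|1-1/v|\,r)$. Since $g<1$ for finite $R$, this head is biased. The choice $v=1$ removes the bias, at the cost of a slower rate.

**Theorem 4.1 (Single-Head Attention).** Let $\Omega$ have one head with $A=I_d$, $v=1$, and all other parameters zero. Under Assumption 4.1,

$$
\sup_{N\ge D}L_{D,N}(\Omega)\le D^{-\gamma+o(1)} .
$$

The same bound holds uniformly over all norms used for retrieval.

This head has $t=x$, and $\nabla K(0)=0$ by symmetry. Its normalized attention weights have bounded moments of order $1+\lambda$ whenever $\lambda+\lambda^2<1$, which is where the golden ratio enters. The proof is in Appendix A.2.

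### 4.3 Rotation Heads Are Better

To reach the rate $1/D$, the scores must be small and the unknown function $g_R$ must cancel. We achieve both by placing every $t_j$ near the origin, on the sphere of radius $r$ centered at $x$. All heads then share the factor $g_R(r)$, and a signed average of the $t_j$ recovers the center.

Specifically, let $\varepsilon=1/(20d)$, and let $O_1,\dots,O_k$ be orthogonal matrices such that

$$
\|I_d-O_j\|\le\varepsilon,\qquad \frac1k\sum_{j=1}^kO_j=cI_d,\qquad 0<c\le1-\frac{\varepsilon^2}4. \tag{5}
$$

The associated *rotation layer* has $k+1$ heads,

$$
A_0=0,\quad v_0=-\frac{c}{1-c};\qquad A_j=I_d-O_j,\quad v_j=\frac1{k(1-c)}\quad(1\le j\le k), \tag{6}
$$

and all its other parameters are zero. It satisfies

$$
\sum_jv_j=1,\qquad \sum_jv_jt_j=x,\qquad \|t_j-x\|=r\ \text{ for all }j. \tag{7}
$$

By (4), its population output is exactly $\theta^\top x$ for every $R$.

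*Even $d$.* Take $k=2$. Let $O_1$ and $O_2$ rotate each of $d/2$ orthogonal planes by $\varepsilon$ and $-\varepsilon$, respectively. Then (5) holds with $c=\cos\varepsilon$.

*Odd $d\ge3$.* Take $k=4$. On the first three coordinates, let $O_j$ be the rotation by $\varepsilon$ about $n_j$, where the unit vectors $n_1,\dots,n_4$ form a regular tetrahedron. This rotation sends $z$ to

$$
(\cos\varepsilon)z+(\sin\varepsilon)\,n_j\times z+(1-\cos\varepsilon)n_jn_j^\top z .
$$

Since $\sum_jn_j=0$ and $\frac14\sum_jn_jn_j^\top=I_3/3$, the four rotations average to $cI_3$ with $c=(1+2\cos\varepsilon)/3$. Split the remaining coordinates into planes. Rotate these by $\arccos c\le\varepsilon$ for $j=1,2$, and by $-\arccos c$ for $j=3,4$. Again (5) holds.

**Theorem 4.2 (Multi-Head Attention).** For every $h\ge h_0(d)$, there is a rotation layer $\Omega$ with at most $h$ heads, independent of $D$ and $N$ and satisfying Assumption 4.2, such that under Assumption 4.1,

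$$
\sup_{N\ge D}L_{D,N}(\Omega)\le \frac CD\Big(d+\frac{d^2}{h}\Big)+O(D^{-5/4}).
$$

Moreover, $L_{D,N}(\Omega)=o(1/D)$ when $N/D\to\infty$.

Thus the same layer has loss $O(1/D)$ on random prompts and benefits from close neighbors without retraining. For larger $h$, we combine several conjugates of the families above. The proof is in Appendix A.3.

### 4.4 Optimality

**Theorem 4.3 (Sharp Head Threshold).** Under Assumptions 4.1 and 4.2:

1. If $1\le h<h_0(d)$, then $L^*(D,h)=D^{-\gamma+o(1)}$.
2. If $h\ge h_0(d)$, then
$$
d+\frac{2d^2}{h+11}\ \le\ \liminf_{D\to\infty}D\,L^*(D,h)\ \le\ \limsup_{D\to\infty}D\,L^*(D,h)\ \le\ C\Big(d+\frac{d^2}h\Big).
$$

Both statements remain true if the supremum in (2) is restricted to $D\le N\le2D$.

A second head therefore never improves the exponent. In dimension five, which Cui et al. use in their experiments, neither do the third and fourth. Beyond the threshold, further heads reduce the order of the constant until $h$ is comparable to $d$.

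The lower bounds rest on two propositions. In both, $\Omega_D$ is a sequence of $h$-head layers converging to $\Omega$, possibly along a subsequence of $D$, and $j$ ranges over the reduced form of $\Omega$.

**Proposition 4.1 (Balance).** Suppose that $\max_{D\le N\le2D}L_{D,N}(\Omega_D)\to0$ and that $\|A_j\|<1$ for all $j$. Put $B_j=I_d-A_j$, and divide the heads into groups according to the value of $B_j^\top B_j$. Then all $b_j=0$, $\sum_jv_j=1$, and

$$
\sum_{j\in G}v_jB_j=0\quad\text{for every group }G .
$$

**Proposition 4.2 (Large Scores Are Slow).** If $\|A_j\|\ge1$ for some $j$, then $L_{D,D}(\Omega_D)\ge D^{-\gamma-o(1)}$.

Together, they show that any layer that beats the exponent $\gamma$ yields a linear relation among rotations whose coefficients have nonzero sum. In odd dimension every rotation fixes an axis, and this forces the relation to have at least five terms. The proofs are in Appendices A.4 to A.6.

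## 5 Other Scenarios

### 5.1 Symmetric Score Matrices

The explicit solutions of Cui et al. and the isotropic solutions of He et al. have score matrices proportional to $I_d$. No bounded layer of this kind reaches the rate $1/D$ under retrieval.

**Theorem 5.1.** Restrict the infimum in (2) to layers in which every $A_j$ is symmetric. Then $L^*(D,h)=D^{-\gamma+o(1)}$ for all $d$ and $h$.

### 5.2 Unknown Retrieval Metric

The rotation layer uses the shape of the neighborhood, whereas the single head uses only its central symmetry. This knowledge of the shape is necessary.

**Theorem 5.2.** Let neighbors be selected in the norm $(s^\top Ss)^{1/2}$, and let the supremum in (2) also range over positive definite $S$. Then $L^*(D,h)=D^{-\gamma+o(1)}$ for all $d$ and $h$.

### 5.3 Gaussian Offsets

The inconsistency result of Cui et al. for their offset model extends to any number of heads.

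**Proposition 5.1.** Let $\Omega$ be a fixed layer with $L_{D,D}(\Omega)\to0$. If the inputs are instead drawn from $N(x_q,\sigma^2I_d)$, then the lower limit of its loss is at least $(\sigma^2+\sum_jv_j-1)^2$.

The contrast with Theorem 4.2 comes from the data model. Gaussian offsets are centered at $x$. By (3) and (4), true neighbors have mean $(1-g_R(r))x$, because the pool is denser toward the origin. In a rotation layer, this displacement exactly cancels the one created by the attention scores. The offset model omits the first displacement and retains the second.

The results of this section are proved in Appendix A.7.

## 6 Conclusion

When one layer must handle both random and nearest-neighbor prompts, multi-head attention has a polynomial advantage over single-head attention. The advantage begins at exactly three heads in even dimension and five in odd dimension $d\ge3$, and it requires non-symmetric score matrices.

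Several questions remain. First, our lower bounds use compactness, so they do not cover weights or head counts that diverge with $D$. Second, we treat a Gaussian pool and noiseless labels in fixed dimension. Finally, we study the best attainable loss, and we have not shown that gradient training finds rotation heads.

## A Proofs

### A.1 Preliminaries

We use three standard results.

* **(T1)** If $s$ has law $N(a,I_d)$ conditioned on a convex set with nonempty interior, then $\operatorname{Var}f(s)\le\mathbb E\|\nabla f(s)\|^2$ for smooth $f$ (Brascamp and Lieb, 1976).
* **(T2)** Let $\bar X$ be the mean of $D$ independent copies of a centered real variable $X$. For $1\le p\le2$, $\mathbb E|\bar X|^p\le2D^{1-p}\mathbb E|X|^p$ (von Bahr and Esseen, 1965). For $p\ge2$, $\mathbb E|\bar X|^p\le C_pD^{-p/2}\mathbb E|X|^p$ (the Marcinkiewicz–Zygmund inequality). We apply these coordinatewise and conditionally on $(x,R)$.
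* **(T3)** If differentiable convex functions on $\mathbb R^d$ converge on a dense set to a differentiable convex function, then the functions and their gradients converge uniformly on compact sets (Rockafellar, 1970, Theorems 10.8 and 25.7).

For any retrieval norm, $\nabla^2K(a)$ is the covariance of $N(a,I_d)$ conditioned on $\mathcal B$. Since $K$ is even and $K(0)=0$, (T1) gives

$$
0\preceq\nabla^2K\preceq I_d,\qquad \|\nabla K(a)\|\le\|a\|,\qquad 0\le K(a)\le\|a\|^2/2. \tag{8}
$$

In particular, $0\le g_R\le1$. By (3) and (8), $\mathbb E_Pe^{a^\top s}\le e^{r\|a\|+\|a\|^2/2}$, so $\mathbb E_P\|s\|^p\le C_{p,d}(1+r)^p$. Hence, uniformly in $N$ and in the norm,

$$
Y:=1+r+\max_{i\le D}\|s_i\|\quad\text{satisfies}\quad \|Y\|_{L^p}=O(D^{1/p})\ \text{ for every }p\ge1. \tag{9}
$$

**Lemma A.1.** For $\rho>0$ and finite $R$, we have $g_R(\rho)<1$. The constant function $1$ and the functions $R\mapsto g_R(\rho)$, $\rho>0$, are linearly independent on every half-line $(R_0,\infty)$.

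*Proof.* Let $p_R(\rho)=\Pr(\|Z+\rho e_1\|\le R)$. Then $K(a)=\|a\|^2/2+\log p_R(\|a\|)-\log p_R(0)$, so

$$
1-g_R(\rho)=-\frac{p_R'(\rho)}{\rho\,p_R(\rho)} .
$$

By the divergence theorem,

$$
-p_R'(\rho)=(2\pi)^{-d/2}R^{d-1}e^{-(R^2+\rho^2)/2}\int_{S^{d-1}}\omega_1\sinh(R\rho\,\omega_1)\,d\omega>0 .
$$

Thus $1-g_R(\rho)=\exp(-R^2/2+\rho R+o(R))$ as $R\to\infty$. These functions tend to zero at strictly different orders for different $\rho$, which gives the independence. ∎

### A.2 Theorem 4.1

Let $W(s)=e^{x^\top s+K(x)}$. By (3) and (8),

$$
\mathbb E_PW=1,\qquad \mathbb E_P[Ws]=0,\qquad
\mathbb E_PW^{1+\lambda}=e^{\lambda K(x)+K(\lambda x)}\le e^{(\lambda+\lambda^2)r^2/2}.
$$

Fix $0<\lambda<\gamma$. Then $\lambda+\lambda^2<1$, so $\mathbb EW^{1+\lambda}$ is bounded uniformly in $N$ and in the norm. Hölder's inequality with a slightly larger $\lambda$ also bounds $\mathbb E\|Ws\|^{1+\lambda}$.

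The query token has weight $W(0)\le e^{r^2/2}$. Put $\bar W=D^{-1}\sum_{i=1}^DW(s_i)$ and $\bar S=D^{-1}\sum_{i=1}^DW(s_i)s_i$. Then $\widehat y_q-\theta^\top x=\theta^\top\Delta$, where

$$
\Delta=\frac{\bar S-W(0)x/D}{\bar W+W(0)/D}=\bar S+(1-\bar W)\Delta-\frac{W(0)}D(x+\Delta).
$$

The vector $\Delta$ is a convex combination of $-x,s_1,\dots,s_D$, so $\|\Delta\|\le Y$. Consequently,

$$
\|\Delta\|\le2YU,\qquad U=\min\{1,\ \|\bar S\|+|\bar W-1|+W(0)/D\}.
$$

By (T2),

$$
\mathbb EU^2\le3\,\mathbb E\Big[\|\bar S\|^{1+\lambda}+|\bar W-1|^{1+\lambda}+(W(0)/D)^\lambda\Big]=O(D^{-\lambda}).
$$

Since $U\le1$, Hölder's inequality and (9) give, for every $p>1$,

$$
L_{D,N}=\frac1d\,\mathbb E\|\Delta\|^2\le4\|Y\|_{L^{2p}}^2(\mathbb EU^2)^{1-1/p}=O\big(D^{1/p-\lambda(1-1/p)}\big).
$$

Let $p\to\infty$ and $\lambda\uparrow\gamma$. ∎

### A.3 Theorem 4.2

Consider any rotation layer. Its weights are at most $4/\varepsilon^2=1600d^2$ in absolute value. By (5) and (7),

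$$
\|t_j\|\le\varepsilon r,\qquad \|t_j\|^2=2t_j^\top x,\qquad \sum_{j\ge1}v_j\|t_j\|^2=2r^2. \tag{10}
$$

**Step 1: linearization.** Write $g=g_R(r)$, $W_j(s)=e^{t_j^\top s}$ and $\mu_j=g(t_j-x)$. Equations (3), (4) and (7) give

$$
\mathbb E_PW_j=1,\qquad \mathbb E_P[W_js]=\mu_j,\qquad \sum_jv_j\mu_j=0 .
$$

The function $p\mapsto\log\mathbb E_PW_j^p$ vanishes at $0$ and $1$, and by (8) its second derivative is at most $\|t_j\|^2$. Hence

$$
\mathbb E_PW_j^p\le e^{p(p-1)\varepsilon^2r^2/2}\qquad(p\ge1). \tag{11}
$$

Since $120\varepsilon^2<1/2$, the moment $\mathbb EW_j^{16}$ is bounded uniformly in $N$. By Cauchy–Schwarz, so is $\mathbb E\|W_j(s)(s-\mu_j)\|^8$.

The query token has weight $W_j(0)=1$. Therefore $\widehat y_q-\theta^\top x=\theta^\top\sum_jv_j\Delta_j$, where $\Delta_j=\bar S_j/\bar W_j$ and

$$
\bar S_j=\frac1D\Big[\sum_{i=1}^DW_j(s_i)(s_i-\mu_j)-x-\mu_j\Big],\qquad
\bar W_j=\frac1D\Big[\sum_{i=1}^DW_j(s_i)+1\Big].
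$$

We use the identity

$$
\Delta_j=\bar S_j+(1-\bar W_j)\bar S_j+(1-\bar W_j)^2\Delta_j .
$$

By (T2), both $\bar S_j$ and $1-\bar W_j$ are $O(D^{-1/2})$ in $L^8$. Also $\|\Delta_j\|\le2Y$, which is $O(D^{1/4})$ in $L^4$. So $\|\Delta_j-\bar S_j\|_{L^2}=O(D^{-3/4})$. Uniformly in $N$, it follows that

$$
L_{D,N}=\frac{\mathbb E\|J(s)\|^2}{dD}+O(D^{-5/4}),\qquad J(s)=\sum_jv_jW_j(s)(s-\mu_j). \tag{12}
$$

If $N/D\to\infty$, then $R\to0$ in probability. Since $\|s-\mu_j\|\le2R$ and $J$ is bounded in $L^8$, we get $\mathbb E\|J\|^2\to0$. This proves the last claim of the theorem.

**Step 2: the variance.** Let $H=\sum_jv_jW_j$ and $T=\sum_jv_jt_jt_j^\top$. Since $\mu_j=\mu_0+gt_j$ and $\mu_0=\mathbb E_Ps$,

$$
J=(s-\mathbb E_Ps)H-g\nabla H,\qquad \mathbb E_PH=1,\qquad\mathbb E_P\nabla H=x,\qquad \mathbb E_P\nabla^2H=T .
$$

In this step, $\|\cdot\|_4$ denotes the $L^4(P)$ norm of the Frobenius norm. For a centered tensor-valued function $f$, (T1) gives

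$$
\|f\|_4^4=\operatorname{Var}_P(\|f\|_F^2)+(\mathbb E_P\|f\|_F^2)^2\le5\|f\|_4^2\|\nabla f\|_4^2 .
$$

Thus $\|f-\mathbb E_Pf\|_4\le\sqrt5\,\|\nabla f\|_4$ in general. Applying this to $s$, $H$, $\nabla H$ and $\nabla^2H$ yields

$$
\|s-\mathbb E_Ps\|_4^2\le5d,\qquad \|H\|_4+\|\nabla H\|_4\le C\big(1+r+\|T\|_F+\|\nabla^3H\|_4\big).
$$

By (10) and (11),

$$
\|\nabla^3H\|_4\le\sum_{j\ge1}v_j\|t_j\|^3\|W_j\|_4\le2\varepsilon r^3e^{3\varepsilon^2r^2/2}.
$$

With $\varepsilon=1/(20d)$, the square of the right side has expectation at most $Cd$. None of these bounds depends on $R$, so

$$
\frac1d\,\mathbb E\|J\|^2\le C\big(d+\mathbb E_x\|T\|_F^2\big). \tag{13}
$$

**Step 3: using $h$ heads.** Let $n=\lfloor(h-1)/(h_0(d)-1)\rfloor\ge h/12$. Conjugate the basic family of Section 4.3 by $n$ independent Haar orthogonal matrices and combine the resulting families. The combined family satisfies (5), and its layer has at most $h$ heads.

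For fixed $x$, we have $T=n^{-1}\sum_{a=1}^nT_a$, where $T_a$ is the matrix $T$ of the $a$-th family alone. The $T_a$ are i.i.d. and positive semidefinite with trace $2r^2$, so $\|T_a\|_F\le2r^2$.

Their mean commutes with every orthogonal map fixing $x$. It therefore has one eigenvalue $\alpha$ in the direction of $x$, and the eigenvalue $(2r^2-\alpha)/(d-1)$ on $x^\perp$. By (10), $0\le\alpha\le\varepsilon^2r^2/2$. Hence

$$
\mathbb E_{\rm Haar}\|T\|_F^2\le r^4\Big(\frac{\varepsilon^4}4+\frac4{d-1}+\frac4n\Big).
$$

Since $\mathbb Er^4=d(d+2)$, some choice of the conjugating matrices has $\mathbb E_x\|T\|_F^2\le C(d+d^2/h)$. Substituting this into (13) and (12) completes the proof. ∎

### A.4 Proposition 4.1

**Step 1: the population identity.** This step works for any fixed retrieval norm. Fix $(x,\theta)$ and a rational $\kappa\in(1/2,1)$, and take $N=\lfloor D/\kappa\rfloor$. The retrieval radius converges in probability to the radius of the ball $\mathcal B$ with $\Pr(Z\in x+\mathcal B)=\kappa$.

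Given the radius, the examples are i.i.d. and bounded. Divide each numerator and denominator in (1) by $D$. By Chebyshev's inequality and $\Omega_D\to\Omega$, they converge in probability to their population values, and the query token contributes $O(1/D)$.

Since the loss tends to zero, Fatou's lemma and (3) give

$$
u_{\rm res}^\top x+\sum_jw_j^\top\big(x+\nabla K(t_j-x)\big)=\theta^\top x \tag{14}
$$

for almost every $(x,\theta)$ and all rational $\kappa$. By continuity, (14) holds for all $(x,\theta)$ and all balls $\mathcal B$ with $\Pr(Z\in x+\mathcal B)>1/2$.

**Step 2: separating the heads.** For Euclidean balls, (14) says that for all large $R$,

$$
\Big(u_{\rm res}+\sum_jw_j-\theta\Big)^\top x+\sum_jg_R(\|t_j-x\|)\,w_j^\top(t_j-x)=0 .
$$

By Lemma A.1, the first term vanishes, so $\sum_jv_j=1$. By the same lemma, $w_j^\top(t_j-x)$ sums to zero over the heads sharing any given value of $\|t_j-x\|$.

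Group the heads according to the polynomial

$$
\|t_j-x\|^2=\|B_jx\|^2-2(b_j^\top x)\,\theta^\top B_jx+(b_j^\top x)^2\|\theta\|^2. \tag{15}
$$

Distinct polynomials take distinct values almost everywhere. So every group $G$ satisfies the polynomial identity

$$
\sum_{j\in G}(u_j+v_j\theta)^\top\big((b_j^\top x)\theta-B_jx\big)=0. \tag{16}
$$

**Step 3: the keys do not read labels.** Since $\|A_j\|<1$, we have $B_j+B_j^\top\succ0$, and in particular $B_j$ is invertible.

Suppose that $b_j\ne0$, and let head $k$ belong to the same group. Comparing coefficients in (15) gives $(B_k,b_k)=\pm(B_j,b_j)$. Positivity excludes the minus sign. Since the layer is reduced, the group is $\{j\}$. The quadratic part of (16) in $\theta$ now gives $v_j=0$, and the constant part gives $u_j=0$. This is impossible in a reduced layer.

Thus all $b_j=0$, and the groups are determined by $B_j^\top B_j$. The linear part of (16) in $\theta$ gives $\sum_{j\in G}v_jB_j=0$. ∎

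### A.5 Proposition 4.2

Here $N=D$, so the inputs are independent standard Gaussians. Put $\ell=\log D$.

**Step 1: the typical examples.** Define

$$
\psi_D(\tau)=\frac1\ell\log\sum_{i=2}^De^{\sqrt\ell\,\tau^\top x_i},\qquad
\psi(\tau)=\begin{cases}1+\|\tau\|^2/2,&\|\tau\|\le\sqrt2,\\ \sqrt2\,\|\tau\|,&\|\tau\|>\sqrt2.\end{cases}
$$

Then $\psi_D(\tau)\to\psi(\tau)$ in probability. We recall the standard argument.

Markov's inequality gives the upper bound for $\|\tau\|\le\sqrt2$. The inequality $\psi_D(\lambda\tau)\le\lambda\psi_D(\tau)$ for $\lambda\ge1$ extends it to all $\tau$.

For $\tau\ne0$ and $0<a<\sqrt2$, the number of $i$ with $\tau^\top x_i\ge a\sqrt\ell\|\tau\|$ is binomial with mean $D^{1-a^2/2+o(1)}$. Thus $\psi_D(\tau)\ge1-a^2/2+a\|\tau\|-o_P(1)$, and optimizing over $a$ gives the lower bound.

Applying (T3) along almost surely convergent subsequences shows that $\psi_D\to\psi$ and $\nabla\psi_D\to\nabla\psi$ uniformly on compact sets, in probability.

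**Step 2: rescaling.** Write $x_q=\sqrt\ell\,\xi$ and $x_1=\sqrt\ell\,\eta$. For a head with parameters $(A,b,u,v)$, set

$$
\tau=A\xi+(b^\top\xi)\theta,\qquad \sigma=\xi^\top A\xi,\qquad w=u+v\theta .
$$

Its output divided by $\sqrt\ell$ is exactly the weighted average of

$$
w^\top\nabla\psi_D(\tau),\quad w^\top\eta,\quad u^\top\xi,
\qquad\text{with weights}\qquad D^{\psi_D(\tau)},\quad D^{\tau^\top\eta},\quad D^{\sigma}. \tag{17}
$$

We will choose $(\xi,\theta,\eta)$ so that the second term dominates in exactly one reduced head of $\Omega$, and the first term dominates in the other reduced heads.

**Step 3: the query.** Let $\beta=(4/5)^{1/4}$ and fix a small $\delta>0$. Since $\max_j\|A_j\|\ge1$, there is a vector $\xi_0$ with $\|\xi_0\|\le\beta$ and $\max_j\|A_j\xi_0\|=\beta$. At $(\xi,\theta)=(\xi_0,0)$, every reduced head satisfies

$$
\sigma_j=\xi_0^\top\tau_j\le\beta^2/2+\|\tau_j\|^2/2<\psi(\tau_j).
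$$

Choose $(\xi,\theta)$ close to $(\xi_0,0)$ such that:

- $\|\xi\|\le\beta+\delta$, and $\beta':=\max_j\|\tau_j\|$ is within $\delta$ of $\beta$;
- the reduced heads have distinct $\tau_j$, nonzero $w_j$, and $\sigma_j<\psi(\tau_j)$;
- $\sigma\ne\psi(\tau)$ for all $h$ heads of $\Omega$, including those deleted in the reduction.

This is possible because the strict inequalities are open conditions and the other requirements exclude null sets. For the last requirement, note that along the ray $\lambda\xi$, the ratio $\sigma/\lambda^2$ is constant, whereas $\psi(\tau)/\lambda^2$ is strictly decreasing.

**Step 4: the outlier.** Number the reduced heads so that $\|\tau_1\|=\beta'$, and put

$$
\eta_0=\Big(\frac1{\beta'}+\frac{\beta'}2\Big)\frac{\tau_1}{\beta'} .
$$

For every reduced head,

$$
\tau_j^\top\eta_0-\psi(\tau_j)=\tfrac12\|\eta_0\|^2-1-\tfrac12\|\tau_j-\eta_0\|^2 .
$$

This is zero for $j=1$. Since $\|\eta_0\|>\beta'$, the point $\tau_1$ is the unique point of the ball of radius $\beta'$ closest to $\eta_0$. So the expression is negative for $j\neq1$.

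Hence there is a nonempty open set of $\eta$ within $\delta$ of $\eta_0$ on which $\tau_1^\top\eta>\psi(\tau_1)$ and $\tau_j^\top\eta<\psi(\tau_j)$ for $j\ne1$. Avoiding finitely many hyperplanes, choose $\eta$ in this set such that $\tau^\top\eta\ne\max\{\psi(\tau),\sigma\}$ for all $h$ heads, and

$$
\mathcal E:=w_1^\top\eta+\sum_{j\ne1}w_j^\top\tau_j+(u_{\rm res}-\theta)^\top\xi\ne0 .
$$

**Step 5: the loss.** For each of the $h$ heads, exactly one of the three limiting exponents in (17) is now the largest. Heads with equal $(A,b)$ have the same dominant term, and that term is linear in $(u,v)$. So the sum of the dominant terms can be computed from the reduced form, and the limiting rescaled error is $\mathcal E$.

By Step 1 and $\Omega_D\to\Omega$, there are a neighborhood $\mathcal U$ of $(\xi,\theta,\eta)$ and events $\mathcal G_D$ with the following properties. The events depend only on $x_2,\dots,x_D$ and have probability tending to one. For large $D$, on

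$$
\mathcal G_D\cap\{(x_q/\sqrt\ell,\ \theta,\ x_1/\sqrt\ell)\in\mathcal U\},
$$

the prediction error of $\Omega_D$ is at least $\sqrt\ell\,|\mathcal E|/2$ in absolute value, and a fixed head puts more than half of its attention on $x_1$.

By independence, this event has probability at least $D^{-(\|\xi\|^2+\|\eta\|^2)/2-o(1)}$. Exchanging $x_1$ with each $x_i$ gives $D$ events of equal probability, which are disjoint by the attention property. Therefore

$$
L_{D,D}(\Omega_D)\ge D^{\,1-(\|\xi\|^2+\|\eta\|^2)/2-o(1)} .
$$

As $\delta\to0$, the upper limit of $(\|\xi\|^2+\|\eta\|^2)/2-1$ is at most

$$
\frac{\beta^2}2+\frac12\Big(\frac1\beta+\frac\beta2\Big)^2-1=\frac{5\beta^2}8+\frac1{2\beta^2}-\frac12=\gamma .\qquad ∎
$$

### A.6 Theorem 4.3

The upper bounds are Theorems 4.1 and 4.2, with unused heads set to zero. The lower bounds below use only $D\le N\le2D$.

**Part 1: the number of heads.** Suppose that $L^*(D,h)\le D^{-\gamma-\delta}$ for some $\delta>0$ and infinitely many $D$. By Assumption 4.2, nearly optimal layers $\Omega_D$ converge along a subsequence to some $\Omega$. Proposition 4.2 shows that all reduced heads of $\Omega$ have $\|A_j\|<1$, so Proposition 4.1 applies.

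Since $\sum_jv_j=1$, some group $G$ has $V:=\sum_{j\in G}v_j\ne0$. We show that $|G|\ge h_0(d)$.

For $j\in G$, put $O_j=B_j(B_j^\top B_j)^{-1/2}$. The matrix $I_d-\lambda A_j$ is invertible for $0\le\lambda\le1$, so $\det B_j>0$ and $O_j\in SO(d)$. The factor $(B_j^\top B_j)^{-1/2}$ is common to the group, and therefore

$$
\sum_{j\in G}v_jO_j=0 .
$$

The coefficients $v_j$, $j\in G$, cannot all be equal. Otherwise $\sum_{j\in G}B_j=0$, contradicting $B_j+B_j^\top\succ0$. This also holds if we pad $G$ with copies of a head having coefficient zero. There are three cases to exclude.

*Case $d=1$.* Every $O_j$ equals $1$, so $V=0$, a contradiction.

*Case $|G|\le2$.* Pad $G$ to two heads. The relation gives $|v_1|=|v_2|$. Since $V\ne0$, we get $v_1=v_2$, a contradiction.

*Case $d$ odd and $|G|\le4$.* Pad $G$ to four heads and let $Q=v_1O_1+v_2O_2$. With $U=O_1^\top O_2\in SO(d)$,

$$
Q^\top Q=(v_1^2+v_2^2)I_d+v_1v_2(U+U^\top).
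$$

In a suitable orthonormal basis, $U$ consists of $(d-1)/2$ plane rotations and one diagonal entry $1$. Each plane contributes two equal eigenvalues to $Q^\top Q$. Thus $(v_1+v_2)^2$ is the only eigenvalue of odd multiplicity.

Since also $Q=-(v_3O_3+v_4O_4)$, this eigenvalue equals $(v_3+v_4)^2$. As $V\ne0$, it follows that $v_1+v_2=v_3+v_4$. The other two pairings give $v_1+v_3=v_2+v_4$ and $v_1+v_4=v_2+v_3$. All four coefficients are therefore equal, a contradiction.

Hence $h\ge h_0(d)$, which proves Part 1.

**Part 2: the constant.** Take nearly optimal layers $\Omega_D\to\Omega$ along a subsequence attaining $\liminf D\,L^*(D,h)$. This lower limit is finite by Theorem 4.2. As in Part 1, the conclusions of Proposition 4.1 hold for $\Omega$.

Fix $(x,\theta)$ and take $N=D$. For a head of $\Omega_D$ with score vector $t$ and value vector $w$, the output minus $w^\top t$ equals

$$
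\frac{D^{-1}\sum_{i=1}^Dw^\top(x_i-t)\,e^{t^\top x_i-\|t\|^2/2}+O(1/D)}{1+o_P(1)} .
$$

The summands are centered and converge in $L^2$ as $\Omega_D\to\Omega$. So $\sqrt D\,\widehat y_q$, after subtracting a deterministic sequence, converges in law to a Gaussian with variance

$$
\mathcal V(x,\theta)=\mathbb E_Z\Big(\sum_jw_j^\top(Z-t_j)\,e^{t_j^\top Z-\|t_j\|^2/2}\Big)^2 .
$$

The sum may be taken over the reduced form of $\Omega$, where $t_j=A_jx$. Variance is lower semicontinuous under convergence in law. Fatou's lemma therefore gives $\liminf D\,L_{D,D}(\Omega_D)\ge\mathbb E\mathcal V$.

Put $H(z)=\sum_jv_je^{t_j^\top z-\|t_j\|^2/2}$ and $m_n=\sum_jv_jt_j^{\otimes n}$. Averaging over $\theta$ removes the cross term between the $u_j$ and the $v_j\theta$. Gaussian integration by parts gives $\mathbb E(Z_aH-\partial_aH)^2=\mathbb EH^2+\mathbb E(\partial_aH)^2$ for each coordinate $a$. Hence

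$$
\mathbb E_\theta\mathcal V\ge\frac1d\,\mathbb E_Z\|ZH-\nabla H\|^2\ge\mathbb E_ZH^2=\sum_{j,k}v_jv_ke^{t_j^\top t_k}=\sum_{n\ge0}\frac{\|m_n\|_F^2}{n!}. \tag{18}
$$

Proposition 4.1 gives $m_0=1$ and $m_1=x$. It also shows that $\|t_j\|^2-2t_j^\top x=\|B_jx\|^2-r^2$ is constant on each group, while $v_j(t_j-x)$ sums to zero on each group. Thus

$$
\sum_jv_j\,(t_j^\top x-r^2)\,(\|t_j\|^2-2t_j^\top x)=0 .
$$

Let $\Pi$ be the orthogonal projection onto the span of the $t_j$. This span contains $x$ and has dimension at most $h$. Expanding the last identity gives

$$
\langle m_2,\ r^2\Pi+2xx^\top\rangle-\langle m_3,\ x\otimes\Pi\rangle=2r^4 .
$$

We have $\|r^2\Pi+2xx^\top\|_F^2\le(h+8)r^4$ and $\|x\otimes\Pi\|_F^2\le dr^2$. By Cauchy–Schwarz,

$$
\frac{\|m_2\|_F^2}2+\frac{\|m_3\|_F^2}6\ge\frac{4r^8}{2(h+8)r^4+6dr^2}=\frac{2r^6}{(h+8)r^2+3d}.
$$

The right side is convex in $r^2$, and $\mathbb Er^2=d$. By Jensen's inequality, its expectation is at least $2d^2/(h+11)$. Adding $\mathbb E\|m_1\|^2=d$ in (18) proves Part 2. ∎

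### A.7 Other Scenarios

The upper bounds in Theorems 5.1 and 5.2 follow from Theorem 4.1. If either lower bound failed, the first paragraph of Part 1 in Appendix A.6 would give a reduced limit layer with all $\|A_j\|<1$ that satisfies the conclusions of Proposition 4.1. We rule this out in each setting.

**Proof of Theorem 5.1.** Each $B_j$ is symmetric and positive definite, so it is determined by $B_j^\top B_j$. Since all $b_j=0$, every group consists of one head. Then $v_jB_j=0$ for all $j$, contradicting $\sum_jv_j=1$. ∎

**Proof of Theorem 5.2.** Identity (14) now holds for every centered ellipsoid $\mathcal B$ with $\Pr(Z\in x+\mathcal B)>1/2$. Since $b_j=0$, $\sum_jv_j=1$ and $\nabla K$ is odd, its linear part in $\theta$ gives

$$
\sum_jv_j\nabla K(B_jx)=0 .
$$

Fix a unit vector $x$ and a large $R$. As $\delta\downarrow0$, the ellipsoids $\{s:(x^\top s)^2+\delta\|s\|^2\le R^2\}$ increase to the slab $\{|x^\top s|<R\}$. By dominated convergence, the identity holds for this slab. Its component along $x$ reads

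$$
\sum_jv_j\rho_j\,g_R(\rho_j)=0,\qquad\rho_j=x^\top B_jx>0,
$$

where $g_R$ is the function in (4) for dimension one. By Lemma A.1, the $v_j$ sum to zero over each set of heads with equal $\rho_j$. This contradicts $\sum_jv_j=1$. ∎

**Proof of Proposition 5.1.** If the inputs are i.i.d. from $N(\mu,\sigma^2I_d)$, the law of large numbers gives

$$
\widehat y_q\to u_{\rm res}^\top x+\sum_jw_j^\top(\mu+\sigma^2t_j).
$$

Consistency on random prompts therefore forces $\sum_jw_j^\top t_j=(\theta-u_{\rm res})^\top x$. For $\mu=x$, the limiting error is

$$
\Big(\sigma^2+\sum_jv_j-1\Big)\theta^\top x+\Big((1-\sigma^2)u_{\rm res}+\sum_ju_j\Big)^\top x .
$$

The two terms are uncorrelated, and $\mathbb E(\theta^\top x)^2=1$. Fatou's lemma gives the claim. ∎
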